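# The Worst-Case Margin of the Margitron: An Inverse Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perceptron with margin is guaranteed up to one half of the maximum margin. Its generalisations, the $t$- and the $\ell$-margitron, raise this fraction to $1-\epsilon/2$ and $(1+\epsilon)^{-1}$. We determine how far these guarantees can be improved when $n$ patterns are presented in epochs or at random. For every member of the family with $0<\epsilon<2$ the possible improvement is $(c+o(1))/\ln n$, with an explicit constant $c$. For the Perceptron with margin the worst-case fraction is
$$\frac12+\frac{\pi^2+o(1)}{4\ln n}.$$
A planar training set shows that no more can be gained. The matching guarantee holds in every dimension. For the Perceptron under random presentation it only needs a margin threshold $b\gg R^2\ln n$, where $R$ is the radius of the data.

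## 1 Introduction

A large margin classifier is usually judged by the fraction of the maximum margin that it is certain to reach. For the Perceptron with margin [3], which is constant-step stochastic gradient descent on the unregularised hinge loss, the classical guarantee tends to $1/2$ as the margin threshold grows [7, 9]. The same factor appears for successive projections onto the margin constraints, as Evron et al. [4] showed in their study of continual learning.

Larger fractions have been obtained by changing the algorithm. One may modify the update [5, 8, 12, 14] or use a loss with an exponential tail [16]. Panagiotakopoulos and Tsampouka showed that it is enough to modify the misclassification condition [11, 13]. Their Margitron [11] lets the threshold vary as a power $1-\epsilon$ of either the number of updates or the length of the weight vector. For $\epsilon\le1$ the resulting guarantees tend to $1-\epsilon/2$ and $(1+\epsilon)^{-1}$, respectively.

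These guarantees hold for any order of presentation. In practice the patterns are visited in epochs or drawn at random, and the observed margins are often well above the guaranteed ones. We ask how much such a presentation gains in the worst case.

We find that the gain on $n$ patterns is $(c+o(1))/\ln n$, and we compute $c$ for both classes of the Margitron. The fractions above are therefore the best possible constants, even in the plane, but they are approached very slowly. For a large threshold, the Perceptron with margin obtains more than 60% of the maximum margin on every separable set of at most a million patterns. The constant $c$ also separates the two classes: at equal leading fraction above $1/2$, the $\ell$-margitron has the better worst case. We know of no earlier guarantee above $1/2$ for the unmodified Perceptron with margin on arbitrary separable data.

Several ingredients are borrowed. Our potential function rewrites the norm estimates of [11], which go back to Novikoff [10]. Comparing a stochastic gradient method with its own earlier iterates is a device from last-iterate analysis [15]. The passage to continuous time is the usual one of stochastic approximation [1], and the energy identity in Theorem 3 is standard for subgradient flows [2]. The guarantee rests on bounding the length of a trajectory by the square root of a logarithm. Gupta, Balakrishnan and Ramdas [6] proved a bound of that shape for quadratic objectives, with the condition number inside the logarithm.

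In Section 2 we put the Margitron in a rescaled form and define $c$. Section 3 proves the guarantee, constructs the matching example and gives an explicit bound for the Perceptron. Section 4 evaluates that bound, and Section 5 concludes.

## 2 The Margitron in Rescaled Form

Let $y_1,\dots,y_n$ be the training patterns, with the negatively labelled ones reflected through the origin, and let $R=\max_k\|y_k\|$. We assume that the maximum directional margin
$$\gamma=\max_{\|u'\|=1}\min_k u'\cdot y_k$$
is positive, and we denote the maximiser by $u$.

Fix $0<\epsilon<2$. The Margitron starts from $a_0=0$ and updates on the first pattern presented. For $t\ge1$ it sets $a_{t+1}=a_t+y_k$ whenever the presented pattern satisfies
$$a_t\cdot y_k\le b\,t^{\beta-1}\|a_t\|^{2-\alpha}.\tag{1}$$
Here $(\alpha,\beta)=(2,2-\epsilon)$ for the $t$-margitron and $(\alpha,\beta)=(1+\epsilon,1)$ for the $\ell$-margitron. For $\epsilon=1$ both are the Perceptron with margin. The run ends when no pattern satisfies (1), and a subscript ${\rm c}$ marks final values. The fraction achieved is
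$$f=\frac{\min_k a_{\rm c}\cdot y_k}{\gamma\|a_{\rm c}\|}.$$

We consider two modes of presentation, each made of *rounds*.

- *Epochs.* A round presents every pattern once. The order is arbitrary and may change between rounds.
- *Random presentation.* A round presents one pattern, drawn uniformly and independently of the past.

Define
$$f_0=\frac\beta\alpha,\qquad T=\Bigl(\frac{b}{f_0\gamma^\alpha}\Bigr)^{1/\epsilon},\qquad h=\frac1T,\qquad P=\frac R\gamma,\qquad B=\frac T{P^2}.$$
The number $T$ is the scale of the number of updates, and $B$ measures it in units of Novikoff's bound. For the Perceptron $B=2b/R^2$. Note that $h\le hP\le hP^2=1/B$.

The *state* is $X=(x,s)$, where $x=a_t/(\gamma T)$ and $s=t/T$. We write $r=\|x\|$ and $p_k=y_k/\gamma$. An update adds $h(p_k,1)$ to the state, and (1) becomes
$$x\cdot p_k\le\theta\equiv f_0s^{\beta-1}r^{2-\alpha}.$$
We introduce a potential, the violation of a pattern, and the total violation:
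$$\Psi(X)=\frac{r^\alpha-s^\beta}{\alpha},\qquad v_k(X)=-\nabla\Psi(X)\cdot(p_k,1)=r^{\alpha-2}(\theta-x\cdot p_k),\qquad H(X)=\sum_k v_k(X)_+ .$$
A presented pattern causes an update exactly when $v_k\ge0$. Let $\sigma$ be the sum of $hv_k$ over all updates so far except the first, each evaluated just before the update. At the end of the run $f>\theta/r$, and
$$\frac\theta r=f_0\,\frac rs\Bigl(1-\frac{\alpha\Psi}{r^\alpha}\Bigr).\tag{2}$$

As we shall see, $f$ can be close to $f_0$ only if $\Psi\approx0$ and $u\cdot x\approx s$ throughout the run. With $\psi$ the angle between $x$ and $u$, these two equations describe the *extremal curve*
$$r_*(s)=s^{f_0},\qquad \psi_*(s)=\arccos s^{1-f_0},\qquad 0\le s\le1 .$$
For the Perceptron it is a semicircle. We measure its length in the metric
$$f_0(1-f_0)s^{\beta-2}\,ds^2+s^\beta\,d\psi^2 .\tag{3}$$
The length is $I=\int_0^1\omega(s)\,ds$, where
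$$\omega(s)^2=f_0(1-f_0)s^{\beta-2}+\frac{(1-f_0)^2s^{\beta-2f_0}}{1-s^{2-2f_0}} .\tag{4}$$
The constant of our theorems is $c=\beta I^2$. Taking $\psi$ as the variable of integration gives
$$c=\beta\left(\int_0^{\pi/2}(\cos\psi)^\nu\sqrt{1+\frac{f_0}{1-f_0}\tan^2\psi}\;d\psi\right)^2,\qquad \nu=\frac{\beta}{2(1-f_0)} .\tag{5}$$
For $\epsilon=1$ the integrand is $1$, so $c=\pi^2/4$.

For the $t$-margitron with $\epsilon<1/2$ we assume throughout that $b\ge2R\gamma$. This excludes convergence in the first few updates, like the similar condition in Remark 2 of [11].

The letter $C$ denotes positive constants depending only on $(\alpha,\beta)$, and $\asymp$ denotes equality up to such constants. The constants $C_0$ may also depend on the fixed auxiliary parameters $s_0,\mu,\eta,q$. No constant depends on the training set, the dimension or $b$.

## 3 Theoretical Analysis

**Lemma 1.** *Let $B$ exceed a suitable constant and fix $s_0>0$. For any order of presentation the following hold.*

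1. *Every state satisfies $s\le u\cdot x\le r\le C$, and $u\cdot x-s$ is nondecreasing.*
2. *Every state satisfies $\Psi+\sigma\le C/B$.*
3. *An update from a state with $s\ge s_0$ changes $\Psi+\sigma$ by at most $C_0h/B$ and each $v_k$ by at most $C_0/B$, in absolute value. At such a state $|v_k|\le C_0P$.*
4. *The final state satisfies $r_{\rm c}\ge1/C$.*

*Proof.* Since $u\cdot p_k\ge1$, the difference $u\cdot x-s$ is nonnegative and nondecreasing. Summing the changes of $r^2$ gives
$$r^2\le s/B+2h\sum\theta,$$
where the sum is over the earlier states with $t\ge1$. For the $t$-margitron, and for the $\ell$-margitron with $\epsilon\ge1$, we have $\theta\le f_0s^{1-\epsilon}$. Hence
$$s^2\le r^2\le \frac{2f_0}{2-\epsilon}s^{2-\epsilon}+\frac sB ,\tag{6}$$
which bounds $s$ and $r$. In the remaining case the running maximum $\bar r$ of $r$ obeys $\bar r^2\le\bar r+2\bar r^{2-\epsilon}$. This proves part 1.

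The Hessian of $\|x\|^\alpha/\alpha$ has norm at most $2\|x\|^{\alpha-2}$. Along the step from $s=lh$, $l\ge1$, we have $lh\le\|x\|\le C$. The Taylor remainder of that step is therefore at most $(h/B)(C+(lh)^{\alpha-2})$. As $\alpha>1$, these remainders sum to at most $C/B$. The first update contributes at most $(hP)^\alpha\le1/B$. Thus
$$\frac{r^\alpha}\alpha\le h\sum r^{\alpha-2}x\cdot p_k+\frac CB,\qquad \frac{s^\beta}\alpha\ge h\sum_{l=1}^{t-1}f_0(lh)^{\beta-1}.$$
The first sum is over the updates after the first, and the second inequality compares a sum with an integral. Subtracting gives part 2.

The first two derivatives of $\Psi$ are bounded by $C_0$ on the convex set $\{s_0\le s\le u\cdot x,\ \|x\|\le C\}$. Since $\|(p_k,1)\|^2\le2P^2$, part 3 follows.

At the end of the run $\theta/r<f\le1$. For the $\ell$-margitron this says $r^\epsilon>f_0$. For the $t$-margitron, together with (6), it gives
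$$f_0^2<s^\epsilon+s^{2\epsilon-1}/B .$$
If $\epsilon\ge1/2$, the last term is at most $C/B$. If $\epsilon<1/2$, then $s\ge h$ bounds it by $(Ph^\epsilon)^2=(f_0R\gamma/b)^2\le f_0^2/4$. In both cases $r\ge s\ge1/C$. $\square$

Until the end of the proof of Theorem 1 we consider a sequence of training sets and values of $b$, with $n\to\infty$ and
$$\frac B{\ln n}\to\infty\quad\text{(random presentation)},\qquad\frac B{n\ln n}\to\infty\quad\text{(epochs)}.\tag{7}$$
For epochs, a statement made "with probability $1-o(1)$" holds for every run once $n$ is large. The next lemma expresses that all patterns are visited equally often.

**Lemma 2.** *Fix $s_0>0$, $\mu\ge1$ and $0<\eta\le1$. Let $X_i$ be the state at the start of round $i$, and let $\mathcal I$ be a set of rounds starting with $s\ge s_0$. For $i\in\mathcal I$ let the numbers $0\le w_{ik}\le C_0P$ satisfy $\sum_kw_{ik}\le\mu H(X_i)$. Suppose that membership in $\mathcal I$ and the $w_{ik}$ are determined at the start of round $i$. Then, with probability $1-o(1)$,*
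$$h\sum_{i\in\mathcal I}\ \sum_{k\text{ presented in round }i}w_{ik}\le(1+\eta)\mu\,\sigma(\mathcal I)+o(1/\ln n),$$
*where $\sigma(\mathcal I)$ is the increase of $\sigma$ during the rounds of $\mathcal I$.*

*Proof.* Let $U_i$ be the contribution of round $i$ to the left-hand side, and let $V_i$ be its contribution to $\sigma$.

For an epoch with $m_i$ updates, Lemma 1(3) gives
$$U_i\le\mu hH(X_i)\le\mu V_i+C_0hnm_i/B .$$
Since $h\sum m_i\le C$, the total error is $O(n/B)=o(1/\ln n)$.

For random presentation put $Y_i=U_i-(1+\eta)\mu V_i$ if $i\in\mathcal I$, and $Y_i=0$ otherwise. Then $|Y_i|\le d$ with $d=C_0/B$. Conditionally on the past, for $i\in\mathcal I$,
$$\mathbb EU_i\le\mu hH(X_i)/n=\mu\,\mathbb EV_i .$$
Consequently $\mathbb EY_i\le-\eta\mu\,\mathbb EV_i$ and $\mathbb EY_i^2\le3d\mu\,\mathbb EV_i$. As $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\bigl(\frac\eta{3d}\sum Y_i\bigr)$ is a supermartingale. The probability that $\sum Y_i$ ever exceeds $(B\ln n)^{-1/2}=o(1/\ln n)$ is therefore at most $\exp(-C_0^{-1}\sqrt{B/\ln n})=o(1)$. $\square$

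For two states define
$$D(\tilde X,X)=\Psi(\tilde X)-\Psi(X)-\nabla\Psi(X)\cdot(\tilde X-X).$$
For $\beta>1$ the potential is not convex and $D$ may be negative. Near the extremal curve, however, $D$ controls the metric (3).

**Lemma 3.** *Fix $0<s_0<1$. Let $Z_0,\dots,Z_N$, with $N=O(\ln n)$, be states of a run in chronological order, all with $s\ge s_0$. Put $S=\sum_{j<N}D(Z_{j+1},Z_j)$. Suppose that*

- *$s(Z_0)\to s_0$ and $s(Z_N)\to1$;*
- *$\Psi\to0$ and $u\cdot x-s\to0$, uniformly over these states;*
- *$\sum_{j<N}|\Psi(Z_{j+1})-\Psi(Z_j)|=O(1/\ln n)$ and $S\le O(1/\ln n)$.*

*Then $\liminf 2NS\ge\bigl(\int_{s_0}^1\omega\bigr)^2$.*

*Proof.* Consider consecutive states $X,\tilde X$ of the list. Write $\Delta$ for increments and $\vartheta$ for the angle between $x$ and $\tilde x$. Then
$$D(\tilde X,X)=r^{\alpha-1}\tilde r(1-\cos\vartheta)+a_1(\Delta r)^2-a_2(\Delta s)^2,\qquad\Delta\Psi=b_1\Delta r-b_2\Delta s .$$
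Here $b_1$ and $a_1$ are the divided differences of $r^\alpha/\alpha$ at the nodes $(r,\tilde r)$ and $(r,r,\tilde r)$, and $b_2$ and $a_2$ are the corresponding ones of $s^\beta/\alpha$. All four are continuous on $[s_0,C]^2$, and $a_1,b_1$ are positive. Eliminating $\Delta r$ gives
$$a_1(\Delta r)^2-a_2(\Delta s)^2\ge K(\Delta s)^2-C_0|\Delta\Psi|\,\Delta s,\qquad K=a_1b_2^2/b_1^2-a_2 .$$

If $r=s^{f_0}$ and $\tilde r=\tilde s^{f_0}$, then $\Delta\Psi=0$ and
$$K(\Delta s)^2=s^{\beta-f_0}\bigl(s^{f_0}+f_0s^{f_0-1}\Delta s-\tilde s^{f_0}\bigr).$$
In that case $K\ge1/C_0$ by the strong concavity of $s^{f_0}$, and $K\to\frac12f_0(1-f_0)s^{\beta-2}$ uniformly as $\Delta s\to0$. Our states have $r=s^{f_0}+o(1)$, which changes $K$ by only $o(1)$.

Summing over $j$ and using the third hypothesis, we get $\sum(\Delta s)^2=O(1/\ln n)$. Hence $\max\Delta s\to0$, and so $\sum|\Delta\Psi|\Delta s=o(1/\ln n)$.

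Moreover $\cos\psi=u\cdot x/r=s^{1-f_0}+o(1)$. Thus the points $(s,\psi)$ approach the extremal curve uniformly, and $\max|\Delta\psi|\to0$. Since $\vartheta\ge|\Delta\psi|$, we obtain
$$2S\ge(1-o(1))\sum_j l_j^2-o(1/\ln n),\qquad l_j^2=f_0(1-f_0)s^{\beta-2}(\Delta s)^2+s^\beta(\Delta\psi)^2,$$
with $l_j$ evaluated for $X=Z_j$. By the Cauchy–Schwarz inequality,
$$2NS\ge(1-o(1))\Bigl(\sum_jl_j\Bigr)^2-o(1).$$

Up to a factor $1+o(1)$, the sum $\sum l_j$ is the length in the metric (3) of the polygon through the points $(s,\psi)$. These polygons are graphs over $s$, and they converge to $\psi_*$ uniformly on compact subintervals of $(s_0,1)$. Length is lower semicontinuous under uniform convergence, so $\liminf\sum l_j\ge\int_{s_0}^1\omega$. $\square$

**Theorem 1.** *Consider the $t$- or the $\ell$-margitron with $0<\epsilon<2$, on any sequence of separable training sets and values of $b$ satisfying (7). For every $c'<c$, with probability $1-o(1)$,*
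$$f\ge f_0+\frac{c'}{\ln n}.$$

*Proof.* Choose $s_0\in(0,1)$ and a positive integer $q$ such that
$$\beta\Bigl(\int_{s_0}^1\omega\Bigr)^2>\Bigl(1+\frac{10}q\Bigr)c' .\tag{8}$$
We divide the run into phases during which the running minimum of $H$ falls by a factor of about $e^{1/q}$. The sharp constant comes from averaging over the position of the phase boundaries.

We count the final state, at which $H=0$, as the last $X_i$. Let $i_0$ be the first index with $s\ge s_0$ and $H(X_i)\le n$. Let $i_1\ge i_0$ be the first index with $H(X_i)\le(\ln n)^{-2}$. Put $\mathcal I=\{i:i_0\le i<i_1\}$, which is empty if the run never reaches $s_0$. For $i\in\mathcal I$ define the level
$$L_i=\max_{i_0\le j\le i}\bigl\lfloor q^2\ln(n/H(X_j))\bigr\rfloor .$$
For each offset $d\in\{0,\dots,q-1\}$, group the rounds of $\mathcal I$ into phases according to the value of $\lfloor(L_i+d)/q\rfloor$. There are at most $q\ln(n\ln^2n)+2$ phases. Let $X_i^d$ be the state at the start of the phase containing round $i$.

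The first round of a phase attains the maximum that defines its level. That level is at least $L_i-((L_i+d)\bmod q)$. Also $H(X_i)\ge ne^{-(L_i+1)/q^2}$. Therefore
$$H(X_i^d)\le H(X_i)\exp\frac{1+((L_i+d)\bmod q)}{q^2}.$$
It follows that Lemma 2 applies with
$$w_{ik}=\frac1q\sum_dv_k(X_i^d)_+,\qquad\mu=\frac1q\sum_{j=1}^qe^{j/q^2},\qquad\eta=q^{-2}.$$
For these values $(1+\eta)\mu\le1+\frac1{2q}+\frac5{q^2}$. Hence, with probability $1-o(1)$, some offset $d$ satisfies
$$h\sum_{i\in\mathcal I}\ \sum_{k\text{ presented in round }i}v_k(X_i^d)_+\le\Bigl(1+\frac1{2q}+\frac5{q^2}\Bigr)\sigma(\mathcal I)+o(1/\ln n).\tag{9}$$

We apply Lemma 2 once more, with $w_{ik}=\mu=\eta=1$, to the rounds starting with $s\ge s_0$ and $H>n$. A single round increases $s$ by $o(1)$. So with probability $1-o(1)$, if the run reaches $s_0$, then
$$s_0\le s(X_{i_0})\le s_0+2\sigma_{\rm c}+o(1).\tag{10}$$

Suppose now that for infinitely many $n$ some run satisfies (9) and (10) but has $f<f_0+c'/\ln n$. We derive a contradiction.

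By Lemma 1 we have $-\Psi_{\rm c}\ge\sigma_{\rm c}-o(1/\ln n)$, $r_{\rm c}\ge s_{\rm c}$ and $r_{\rm c}\asymp1$. Then (2) shows that $|\Psi_{\rm c}|$ and $\sigma_{\rm c}$ are $O(1/\ln n)$, and that $r_{\rm c}/s_{\rm c}\to1$. It follows that $r_{\rm c}^\alpha-r_{\rm c}^\beta\to0$, so $r_{\rm c}$ and $s_{\rm c}$ tend to $1$. Using (2) again,
$$f\ge f_0+\beta\sigma_{\rm c}-o(1/\ln n).\tag{11}$$
Furthermore $0\le u\cdot x-s\le r_{\rm c}-s_{\rm c}\to0$ throughout the run. By Lemma 1(3), the total variation of $\Psi$ over the states with $s\ge s_0$ is at most $\sigma_{\rm c}+C_0/B=O(1/\ln n)$.

Let $Z_0,\dots,Z_N$ be the initial states of the phases for the offset in (9), followed by $X_{i_1}$ and the final state. Then $N\le(q+o(1))\ln n$. By the definition of $v_k$,
$$S=\Psi(Z_N)-\Psi(Z_0)+h\sum_{j<N}\ \sum_{\text{updates from }Z_j\text{ to }Z_{j+1}}v_k(Z_j).$$
Lemma 1(3) gives $\Psi(Z_N)-\Psi(Z_0)\le-\sigma(\mathcal I)+C_0/B$. The updates after $X_{i_1}$ contribute at most $s_{\rm c}(\ln n)^{-2}$, and the others are bounded by (9). Thus
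$$S\le\Bigl(\frac1{2q}+\frac5{q^2}\Bigr)\sigma_{\rm c}+o(1/\ln n).$$
All the hypotheses of Lemma 3 now hold, and we conclude that
$$\Bigl(1+\frac{10}q\Bigr)\sigma_{\rm c}\ln n\ge\Bigl(\int_{s_0}^1\omega\Bigr)^2-o(1).$$
Together with (8) and (11), this contradicts $f<f_0+c'/\ln n$. $\square$

*Remark 1.* Lemma 1 and (2) alone give $f\ge f_0-C/B$ for any order. For the $\ell$-margitron with $1<\epsilon<2$, this already replaces the fraction $1-\epsilon/2$ of Theorem 5 in [11] by the larger $(1+\epsilon)^{-1}$. For random presentation, (7) asks only that the finite-$b$ correction $1/B$ be small compared with the gain.

We turn to the example, for which we fix the training set and let $b\to\infty$. A *limit path* is a Lipschitz curve $x(s)$, $0\le s\le s_{\rm c}$, with $s_{\rm c}>0$ and $x(0)=0$, that has the following two properties.

- **(a)** For almost every $s$ we have $x'=\sum_k\lambda_kp_k$, where $\lambda$ is a probability vector with $\lambda_k=0$ if $v_k<0$ and $\lambda_k=\max_j\lambda_j$ if $v_k>0$.
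- **(b)** On $(0,s_{\rm c}]$ we have $\max_kv_k\ge0$, with equality at $s_{\rm c}$.

Its *fraction* is the value of $\min_kx\cdot p_k/r=\theta/r$ at $s_{\rm c}$.

Write $\delta(s)=-\Psi(x(s),s)$. Then $\delta(0)=0$ and $\delta'=\sum_k\lambda_kv_k\ge0$, so
$$s\le r\le s^{f_0},\qquad f_0^{1/(1-f_0)}\le s_{\rm c}\le1 .\tag{12}$$
The lower bound on $s_{\rm c}$ follows from $1\ge\theta/r\ge f_0s^{f_0-1}$ at $s_{\rm c}$.

**Lemma 4.** *Fix a training set, and suppose that the fractions of all its limit paths lie in a closed interval $J$. As $b\to\infty$, the distance from $f$ to $J$ tends to zero. The convergence is uniform over the orders for epochs, and is in probability for random presentation.*

*Proof.* Let $N_k(s)$ be $h$ times the number of updates on pattern $k$ up to time $s$. We interpolate linearly and keep $N_k$ constant after the end of the run.

Under random presentation each update is uniform among the patterns that satisfy the misclassification condition. So $N_k$ differs from its compensator by a martingale with at most $C/h$ increments of size at most $h$. By Doob's inequality, all $n$ martingales stay within $h^{1/4}$ of zero with probability tending to $1$. We restrict attention to such runs.

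Take any sequence of runs with $b\to\infty$. The $N_k$ are nondecreasing and 1-Lipschitz, and $1/(CP)\le s_{\rm c}\le C$ by Lemma 1. Along a subsequence, $s_{\rm c}$ converges and the $N_k$ converge uniformly. For the limit put $x=\sum N_kp_k$ and $\lambda_k=N_k'$.

Consider a compact subinterval of $(0,s_{\rm c})$. If the limit has $v_k<0$ there, then for large $b$ pattern $k$ causes no update in it. If it has $v_k>0$, then pattern $k$ causes an update whenever it is presented. In that case no $N_j$ gains more than $O(h)$ on $N_k$ in epochs, or more than $O(h^{1/4})$ under random presentation. This proves (a).

Property (b) holds because $\max_kv_k$ is nonnegative before the last update and negative after it. Finally, $f$ converges along the subsequence to the fraction of this limit path, which lies in $J$. $\square$

In the plane, with $u=(1,0)$, the extremal curve is the graph of $\xi_*(s)=\sqrt{s^{2f_0}-s^2}$. Let $g=\xi_*'$ be its slope. We differentiate $\xi_*^2$ twice and use $1+g^2=r_*'^2+r_*^2\psi_*'^2$ to get
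$$\xi_*g=f_0s^{2f_0-1}-s,\qquad-r_*^{\alpha-2}\xi_*g'=\omega^2 .\tag{13}$$
So $g$ decreases from $+\infty$ to $-\infty$. Define an increasing bijection $\zeta:(0,1)\to\mathbb R$ and a positive continuous function $W$ by
$$\zeta\Bigl(\frac1I\int_s^1\omega\Bigr)=g(s),\qquad W=\zeta'\circ\zeta^{-1}.$$
By (13),
$$r_*^{\alpha-2}\xi_*W(g)=I\omega .\tag{14}$$

The training set is
$$y_k=(1,z_k),\qquad z_k=\zeta\Bigl(\frac{A+\ln k}\Lambda\Bigr),\qquad A=(\ln n)^{1/4},\qquad\Lambda=\ln n+2A .\tag{15}$$
The patterns are thus tangent vectors of the extremal curve, spaced logarithmically in its length. For the Perceptron $\zeta(\tau)=-\cot\pi\tau$. For large $n$ we have $z_1<0<z_n$, and hence $\gamma=1$ and $u=(1,0)$.

**Lemma 5.** *We have $-z_1\asymp\Lambda/A$ and $z_n\asymp(\Lambda/A)^{1/\nu}$. Also $W(z)\le Cz^{1+\nu}$ for $z\ge1$, and $W(z)\le C(1+z^2)$ for $z\le0$. If $\bar z_m$ is the mean of $z_1,\dots,z_m$, then*
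$$z-\bar z_m\le(1+o(1))\frac{W(z)}\Lambda$$
*as $n\to\infty$, uniformly for $1\le m<n$ and $z_m\le z\le z_{m+1}$.*

*Proof.* Write $\tau=I^{-1}\int_s^1\omega$. In this proof $\sim$ means that the ratio tends to a positive constant. From (4), (13) and (14) we read off the following.

- As $s\to0$ we have $1-\tau\sim s^{\beta/2}$, $\zeta\sim s^{f_0-1}\sim(1-\tau)^{-1/\nu}$ and $\zeta'\sim(1-\tau)^{-1-1/\nu}$.
- As $s\to1$ we have $\tau\sim\xi_*\sim1/\omega\sim\sqrt{1-s}$, $-\zeta\sim1/\tau$ and $\zeta'\sim\tau^{-2}$.

This proves the claims about $z_1$, $z_n$ and $W$. It also shows that
$$\ln\zeta'(\tau)+2\ln\tau+(1+1/\nu)\ln(1-\tau)$$
extends continuously to $[0,1]$. Since $\Lambda/A\to\infty$, uniform continuity gives
$$|\ln\zeta'(\tau)-\ln\zeta'(\tilde\tau)|\le o(1)+\frac{C\Lambda}A|\tau-\tilde\tau|\qquad\text{for }\tau,\tilde\tau\in\Bigl[\frac A\Lambda,1-\frac A\Lambda\Bigr].$$

For $k\le m$, the interval $\zeta^{-1}([z_k,z_{m+1}])$ contains $\zeta^{-1}(z)$ and has length $\Lambda^{-1}\ln\frac{m+1}k$. Integrating $\zeta'$ over it,
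$$z-z_k\le(1+o(1))\frac{W(z)}\Lambda\,\Phi\Bigl(\frac k{m+1}\Bigr),\qquad\Phi(y)=y^{-C/A}\ln\frac1y .$$
The function $\Phi$ is convex on $(0,1]$, and $k/(m+1)$ is the expectation of the $k$-th smallest of $m$ independent uniform variables. By Jensen's inequality, the average of $\Phi(k/(m+1))$ over $k\le m$ is at most $\int_0^1\Phi=(1-C/A)^{-2}=1+o(1)$. $\square$

**Theorem 2.** *Consider the $t$- or the $\ell$-margitron with $0<\epsilon<2$, and let $c'>c$. For every sufficiently large $n$, the planar training set (15) gives*
$$f\le f_0+\frac{c'}{\ln n}.$$
*For epochs this holds for all sufficiently large $b$ and every order. For random presentation it holds with probability tending to $1$ as $b\to\infty$. The ratio $R/\gamma$ of this set is at most a power of $\ln n$.*

*Proof.* The last claim follows from Lemma 5. By Lemma 4, it suffices to bound the fraction of every limit path by $f_0+(c+o(1))/\ln n$, uniformly over the paths.

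A limit path has the form $x=(s,\xi(s))$. Where $\xi>0$, put $G=(\theta-s)/\xi$, so that $v_k=r^{\alpha-2}\xi(G-z_k)$. By (b), $G\ge z_1$ there, with equality if the path ends.

By (a), $\xi'$ is an average of slopes $z_k\le G$ in which all slopes $z_k<G$ have equal weight. If there are $m\ge1$ of the latter, then $\bar z_m\le\xi'\le G$. If there are none, then $\xi'=G$. By Lemma 5, almost everywhere on $\{\xi>0\}$,
$$\delta'=r^{\alpha-2}\xi\,(G-\xi'),\qquad 0\le G-\xi'\le(1+o(1))\frac{W(G)}\Lambda\quad\text{if }G\le z_n .\tag{16}$$
If $G>z_n$, then $\xi'=\bar z_n$. For $1\le z\le z_n$ we have $W(z)/\Lambda\le Cz/A$. So for large $n$ we have $\bar z_n\ge\bar z_{n-1}\ge z_n/2$, and
$$\xi'\ge\tfrac12\min\{G,z_n\}\qquad\text{whenever }G\ge1 .\tag{17}$$

Fix $s_0$ close to $0$ and $s_1$ close to $1$. By (12) the path lasts beyond $s_0$. We estimate the growth of $\delta$ on three intervals.

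*The interval $[0,s_0]$.* Define $c_1$ by $f_0(\sqrt2c_1)^{-\alpha}=4$. We claim that
$$\xi\ge\underline\xi\equiv\min\{z_ns/4,\ c_1s^{f_0}\}.$$
For very small $s$ all the $v_k$ are positive, because $s\le r\le Ps$ implies $\theta/s\to\infty$. There $\xi=\bar z_ns>\underline\xi$. For small $s_0$ and large $n$, the ratio $\underline\xi/s$ is nonincreasing and at least $2$.

In the region $s\le\xi\le\underline\xi$ we have $r\le\sqrt2c_1s^{f_0}$. Therefore
$$\theta=f_0\frac{r^2}s\cdot\frac{s^\beta}{r^\alpha}\ge\frac{4r^2}s,\qquad G\ge\frac{4\xi}s .$$
By (17), $\xi'\ge2\xi/s$ in this region, so $\xi/s$ increases there. The path thus cannot cross below $\underline\xi$, and the claim follows.

Whenever $\xi\ge c_1s^{f_0}$, (12) gives $\xi\asymp r\asymp s^{f_0}$ and $\theta\asymp s^{2f_0-1}$. Then $1\le G\le C_1s^{f_0-1}$ for a constant $C_1\ge4c_1$, provided $s_0$ is small. Define $\hat s$ by $C_1\hat s^{f_0-1}=z_n$. We have
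$$\delta(\hat s)\le\hat s^\beta/\alpha\asymp z_n^{-2\nu}\asymp(A/\Lambda)^2=o(1/\Lambda).$$
On $[\hat s,s_0]$ the claim gives $\xi\ge c_1s^{f_0}$, and hence $1\le G\le z_n$. By (16) and Lemma 5,
$$\Lambda\delta'\le Cs^{f_0(\alpha-1)}s^{(f_0-1)(1+\nu)}=Cs^{\beta/2-1}.$$
Thus $\Lambda\delta(s_0)\le Cs_0^{\beta/2}+o(1)$.

*The interval $[s_0,s_1]$.* Here $r^\alpha=s^\beta-\alpha\delta$. As long as $\delta$ stays below a small constant depending on $s_0$ and $s_1$, the height $\xi$ stays positive and bounded away from zero, and $G$ is bounded independently of $n$. Then $z_1<G<z_n$ for large $n$, so the path does not end, and (16) gives $\delta'=O(1/\Lambda)$.

For large $n$ the path therefore passes $s_1$ with $\delta=O(1/\Lambda)$ throughout. Hence $\xi\to\xi_*$ uniformly, and $G\to g$ uniformly by (13). Now (14) and (16) give $\Lambda\delta'\le(1+o(1))I\omega$. The increase of $\Lambda\delta$ on this interval is at most $I^2+o(1)$.

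*The interval $[s_1,s_{\rm c}]$.* By (12), $s_1\le s\le r\le1$. So $(1-f_0)/2\le s-\theta\le1$ if $s_1$ is close to $1$. By (b) the height $\xi$ cannot vanish, and it remains positive. It follows that $G\le-(1-f_0)/2$ and $\xi|G|\le1$. Using (16), Lemma 5 and $\xi'\le G$, we obtain
$$\Lambda\delta'\le C\xi G^2\le C|G|\le-C\xi' .$$
The increase of $\Lambda\delta$ on this interval is at most $C\xi(s_1)\le C\xi_*(s_1)$.

At the end $G=z_1$, so $\xi\le s/|z_1|$ and $r/s\le1+z_1^{-2}=1+o(1/\Lambda)$. By (2) the fraction of the path is at most
$$f_0+\frac{\beta}{s_1^{\alpha}\Lambda}\Bigl(I^2+Cs_0^{\beta/2}+C\xi_*(s_1)+o(1)\Bigr).$$
Since $\Lambda/\ln n\to1$, letting $s_0\to0$ and $s_1\to1$ completes the proof. $\square$

**Corollary 1.** *Let $F(n)$ be the infimum of $\liminf_{b\to\infty}f$ over all separable sets of $n$ patterns, presented cyclically. Then*
$$F(n)=f_0+\frac{c+o(1)}{\ln n},$$
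*with $c$ given by (5). The same holds if only planar sets are allowed. For the Perceptron with margin, $F(n)=\frac12+\frac{\pi^2+o(1)}{4\ln n}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, choose for each $n$ a training set and a value $b\ge2R\gamma$ with $B\ge n^2$ and $f\le F(n)+1/n$, and apply Theorem 1. $\square$

*Remark 2.* Shrinking the training set increases $T$ just as increasing $b$ does. So for any prescribed $b$, Theorem 2 applies to a small enough copy of (15).

The example also survives the augmentation used in [11]. Label the points $\pm(1,z_k)$ with $\pm1$. Their augmented and reflected forms are the $2n$ patterns $(1,z_k,\pm\rho)$. If the third coordinate of a limit path is nonzero, then by (a) the member of each pair that opposes it has at least the weight of the other. That coordinate therefore stays zero, and the path is a limit path of (15).

*Remark 3.* The results extend to the active-set implementation of [11], with a fixed number $N_{\rm ep}$ of mini-epochs. Treat each mini-epoch as a round, and call a full epoch together with its mini-epochs a block. A pattern absent from the active set had $v_k<0$ at some moment of the block. Throughout a block with $m$ updates its violation is thus at most $C_0m/B$. The error in Lemma 2, and the $O(h)$ discrepancy in Lemma 4, grow by a factor of at most $N_{\rm ep}+1$.

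*Remark 4.* The substitution $\cos\psi=e^{-y/\nu}$ turns (5) into
$$c=2(1-f_0)\left(\int_0^\infty e^{-y}\sqrt{\frac{\kappa(y/\nu)}y}\,dy\right)^2,\qquad\kappa(y)=\Bigl(\frac{f_0}{1-f_0}-\frac12\Bigr)y+\frac y2\coth y .$$
For $f_0>1/2$ the function $\kappa$ is increasing, so at fixed $f_0$ the constant $c$ strictly decreases with $\beta$. The $t$-margitron has $\beta=2f_0>1$, whereas the $\ell$-margitron has $\beta=1$. At equal $f_0>1/2$, the $\ell$-margitron therefore has the larger $F(n)$ for all large $n$.

For the Perceptron we can also give a bound that is explicit for every $n$.

**Theorem 3.** *For $L>0$ let*
$$M(L)=\max\bigl\{|1-e^{-z}|:\ z\in\mathbb C,\ |z|^2\le L\operatorname{Re}z\bigr\}.$$
*For every separable set of $n$ patterns and every $0<\eta<1$, the Perceptron with margin run in epochs satisfies*
$$\liminf_{b\to\infty}f\ge\frac1{M(\ln(n/\eta))+2\eta}.$$
*Under random presentation the same holds in probability.*

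*Proof.* By Lemma 4 it suffices to consider a limit path. Here $v_k=\frac12-x\cdot p_k$, so $H$ starts at $n/2$ and ends at $0$. Put $w=2x-u$ and $m=1/\max_k\lambda_k$.

A Lipschitz function has zero derivative almost everywhere on its zero set. Applying this to each $v_k$ and using (a), we have almost everywhere
$$H'=m\sum_k\lambda_kv_k'=-\frac m4\|w'\|^2,\qquad w\cdot w'\le-4\sum_k\lambda_kv_k=-\frac{4H}m .$$
While $H>0$ we have $w\ne0$. Let $l=-\ln\|w\|$, and let $\vartheta$ be the length traced by $w/\|w\|$ on the unit sphere. Both start at $0$. Multiplying the two relations above,
$$l'\cdot(-\ln H)'\ge\frac{\|w'\|^2}{\|w\|^2}=l'^2+\vartheta'^2 .$$

We take square roots and integrate up to the first moment at which $H=\eta/2$. The Cauchy–Schwarz and triangle inequalities give $l\ln(n/\eta)\ge l^2+\vartheta^2$. The angle $\vartheta_0$ between $w$ and $w(0)=-u$ is at most $\vartheta$. So at that moment, with $z=l+i\vartheta_0$,
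$$2\|x\|=\|u+w\|=|1-e^{-z}|\le M(\ln(n/\eta)).$$

The point $\hat x=x+\eta u/2$ satisfies $\hat x\cdot p_k\ge\frac12$ for all $k$. By (a), the distance of the path from $\hat x$ never increases. Hence $r_{\rm c}\le\|x\|+\eta$. The fraction of the path is $1/(2r_{\rm c})$, which gives the bound. $\square$

*Remark 5.* The logarithmic gain does depend on visiting the patterns equally often. Take $\epsilon=1$ and $y_k=(1,\cot k\varphi)$ with $\varphi=\pi/(n+1)$. For $w=2x-u=\|w\|(-\cos\vartheta,\sin\vartheta)$, the violation $v_k$ has the sign of $\sin(k\varphi-\vartheta)$.

Present $y_1$ until it stops causing updates, then $y_2$, and so on. As $b\to\infty$ this becomes a sequence of projections of the kind studied in [4]. Each one turns $w$ by $\varphi$ and multiplies its length by $\cos\varphi$. After $y_n$ the run has ended, and in the limit
$$f\le(1+\cos^{n+1}\varphi)^{-1}=\tfrac12+O(1/n).$$

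## 4 Numerical Values

By the maximum modulus principle, computing $M(L)$ is a maximisation over a circle. One finds $M(\ln10^5)\approx1.49$, attained near $\operatorname{Im}z=2.45$, and $M(\ln10^8)\approx1.63$, attained near $\operatorname{Im}z=2.65$. With $\eta=0.01$, Theorem 3 gives the following guarantees for the Perceptron with margin as $b\to\infty$.

| Number of patterns | Classical guarantee | Theorem 3 |
|---|---|---|
| $n\le10^3$ | 0.50 | more than 0.65 |
| $n\le10^6$ | 0.50 | more than 0.60 |

We ran no new experiments. Tables 3 and 4 of [11] imply that the Perceptron with margin reached more than $0.66$ of the maximum margin on each of five datasets, with between 32561 and 581012 patterns. Those runs had $B=10$, so they illustrate our theorems without being covered by them.

## 5 Conclusions

We determined the worst-case margin of the Margitron on $n$ patterns up to $o(1/\ln n)$, for large thresholds and for presentation in epochs or at random. A planar training set shows that the fractions $1-\epsilon/2$ and $(1+\epsilon)^{-1}$ cannot be raised by more than $(c+o(1))/\ln n$. Every separable training set gains that much, with no change to the algorithm. The constant $c$ is $\beta$ times the squared length of the curve along which the original analysis is tight, and it equals $\pi^2/4$ for the Perceptron with margin.

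Our asymptotics are for fixed $\epsilon$, and we have not shown that the conditions (7) on $b$ are necessary. In particular, it remains open whether randomly permuted epochs need only $B\gg\ln n$.
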